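\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Swap and Resize Theorem\\ for Staged Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of G\"orgen and Smith states that two square-free staged trees
represent the same model exactly when swaps and resizes lead from one to the
other. We give a short, self-contained proof. Each edge label is identified
with the event that it is used. The maximum likelihood estimate then shows that
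two equivalent trees with different stages can be brought closer by merging two
stages or splitting one. No interpolating polynomials are needed, and every
intermediate tree is a square-free staged tree.

\medskip\noindent
\emph{Keywords:} Chain Event Graphs; Maximum Likelihood; Staged Trees;
Statistical Equivalence.
\end{abstract}

\section{Introduction}

A \emph{staged tree} specifies a discrete model through an event tree in which
some vertices share their transition probabilities \cite{SA}. One model usually
has many such descriptions. G\"orgen and Smith \cite[Theorem~1]{GS} found that
two square-free staged trees describe the same model if and only if they are
linked by two graphical operators, the \emph{swap} and the \emph{resize}. These
play the part that covered edge reversals play for Bayesian networks \cite{Ch}.
For instance, one shows that a score is constant on an equivalence class by
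checking it against each operator \cite{HSS}.

The proof in \cite{GS} is the only one we know. It first develops interpolating
polynomials, their nested factorizations and polynomial equivalence. Trees with
different polynomials are then joined by contracting the parts where they
disagree to a single floret. That floret is in general not a staged tree for
the model, so the argument does not supply the local steps which are checked in
\cite{HSS}. One of its lemmas also fails as stated: see
Section~\ref{sect:examples}.

We replace this development by one induction, on the number of stages which the
two trees do not share. The induction proves the theorem in a stronger form: it
is enough to swap whole florets, to merge two stages and to split one, and none
of these steps leaves the class of square-free staged trees.

Two ingredients are known, and we reprove each in a few lines. The first is the
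recursion which moves a stage to the top of a subtree. This is Utgoff's pull-up
for decision trees \cite{Ut}, and it appears for staged trees in
\cite[Section~2.1]{GMN}. The second is that the exponents in the maximum
likelihood estimate depend only on the model. This is due to Duarte, Marigliano
and Sturmfels \cite[Proposition~11 and Corollary~16]{DMS}, who offer it as an
alternative to the criterion of \cite{GS}. The plan of removing one disagreement
at a time follows Chickering \cite{Ch}. What we believe to be new is the step
which obtains the next operator from these exponents.

Section~\ref{sect:trees} fixes notation and Section~\ref{sect:proof} contains
the whole proof. Section~\ref{sect:examples} treats two examples, and
Section~\ref{sect:discussion} records some consequences.

\section{Staged Tree Models and Their Events}\label{sect:trees}

Fix a finite set $\Omega$ of \emph{atoms}. An \emph{event tree} on $\Omega$ is a
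rooted tree with leaf set $\Omega$ whose other vertices have at least two
children each. A non-leaf vertex with its outgoing edges is a \emph{floret}. A
\emph{path} runs from the root to a leaf unless we say otherwise. We describe
stages by edge labels, as in \cite{GBRS}.

\begin{mydef}[Staged tree]
A \emph{staged tree} $\T$ is an event tree with labelled edges, such that the
labels within a floret are distinct and the label sets of any two florets are
equal or disjoint. We call these label sets the \emph{stages}. A vertex is
\emph{in stage $f$} if its floret has label set $f$. The tree is
\emph{square-free} if no path meets a stage twice.
\end{mydef}

Trees which differ only in the names of their labels are identified. As in
\cite{GS}, all staged trees are square-free from now on.

Let $\Delta_f$ be the open probability simplex with coordinates indexed by $f$,
and let $\Theta_\T=\prod_f\Delta_f$, with one factor for each stage. For
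$\theta\in\Theta_\T$ let $p_\theta(\omega)$ be the product of the $\theta_a$ over
the labels $a$ on the path to $\omega$. The \emph{model} of $\T$ is
$\PP_\T=\{p_\theta\mid\theta\in\Theta_\T\}$. Two staged trees $\T$ and $\St$ on
$\Omega$ are \emph{statistically equivalent} if $\PP_\T=\PP_\St$.

Square-freeness has the following consequence.
\begin{equation}\label{eq:avoid}
\text{If an edge out of $v$ has label $a$, then some path through $v$ avoids $a$.}
\end{equation}
Indeed, any path which leaves $v$ by another edge will do.

Call the set of atoms whose paths use a label the \emph{event} of that label.
Distinct labels have distinct events. For if two labels had the same event, some
path would use both, say $b$ before $a$, and \eqref{eq:avoid} would give a path
which uses $b$ but not $a$. We may therefore \emph{name every label by its
event}. With this convention:
\begin{itemize}
\item the labels on the path to $\omega$ are the labels which contain $\omega$;
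\item a stage $f$ is a set of at least two disjoint nonempty subsets of
$\Omega$;
\item the \emph{support} $\supp f=\bigcup_{A\in f}A$ consists of the atoms whose
paths meet $f$.
\end{itemize}
In particular, it makes sense to ask whether two trees have a stage in common.

\begin{ex}\label{ex:five}
Let $\Omega=\{0,1,2,3,4\}$, and write $12$ for $\{1,2\}$ and so on. The root of
$\T$ has three children: the leaf $0$, the parent of $1$ and $2$, and the parent
of $3$ and $4$. The two parents are in one stage, with the same label on the
edges into $1$ and $3$. So the stages of $\T$ are $\{0,12,34\}$ and $\{13,24\}$.
Exchanging the atoms $2$ and $3$ gives a tree $\St$ with stages $\{0,13,24\}$ and
$\{12,34\}$. Both trees represent the model $p(1)p(4)=p(2)p(3)$.
\end{ex}

\section{A Stage-by-Stage Characterization of Equivalence}\label{sect:proof}

We first connect trees which have the same stages, using swaps. We then use
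resizes to make the stages of two equivalent trees agree.

\subsection{Equal Stages and the Swap Operator}

\begin{mydef}[Swap, {\cite[Definition~6]{GS}}]\label{def:swap}
Let $v$ be a vertex in stage $f$. Let $I\subseteq f$ have at least two elements,
and suppose that the children of $v$ along $I$ are all in one stage $g\ne f$. The
\emph{na\"ive swap} replaces the edges $I$ at $v$ by edges $g$, each followed by a
floret $I$. The subtree formerly reached by $a\in I$ and then $b\in g$ is now
reached by $b$ and then $a$. This is a \emph{swap} if the result is a staged tree.
If $I=f$ we call it a \emph{floret-swap}.
\end{mydef}

A floret-swap creates no new label sets and only reorders the labels along each
path. So it always yields a square-free staged tree with the same stages and the
same model. It is undone by another floret-swap.

\begin{lem}\label{lem:swap}
\textup{(i)} If every path from a vertex $v$ to a leaf meets the stage $g$, then
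floret-swaps within the subtree rooted at $v$ put $v$ in stage $g$.

\textup{(ii)} If $\T$ and $\St$ have the same stages, then floret-swaps turn $\T$
into $\St$.
\end{lem}

\begin{proof}
(i) Use induction on the height of $v$. If $v$ is not yet in stage $g$, then it
is not a leaf and all its children satisfy the hypothesis. Put them in stage $g$
and apply a floret-swap at $v$.

(ii) The trees have the same stages and give each atom the same set of labels. We
show by induction on $\#\Omega$ that these two properties suffice, whatever the
labels are named. The case $\#\Omega=1$ is trivial. Otherwise let $g$ be the stage
of the root of $\St$. Every atom uses a label of $g$, so by (i) we can put the root
of $\T$ in stage $g$. For each $b\in g$, the two subtrees below $b$ have the same
leaves, namely the atoms using $b$. They give these atoms the same labels, and
hence contain the same stages. Apply the induction hypothesis to them.
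\end{proof}

\subsection{Unequal Stages and the Resize Operator}

\begin{mydef}[Resize, {\cite[Definition~7 and Lemma~3]{GS}}]\label{def:resize}
A \emph{na\"ive resize} replaces a subtree by edges leading directly from its root
to its leaves, each labelled by the product of the labels it replaces, or is the
inverse of such a step. A composition of na\"ive resizes is a \emph{resize} if it
takes a staged tree $\T$ to a staged tree $\St$.
\end{mydef}

The new labels are functions of the old ones. To say that they form a staged tree
means that they range over exactly $\Theta_\St$ as $\theta$ ranges over
$\Theta_\T$. This is implicit in \cite{GS}, since otherwise every tree could be
resized to a single floret with free labels. Na\"ive resizes do not change the
probability of any atom, so resizes preserve the model. We will need only the
smallest ones.

\begin{mydef}[Merge and split]
Let $f\neq g$ be stages and $a\in f$. Suppose that the vertices in stage $g$ are
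exactly the heads of the edges labelled $a$. The \emph{merge} of $f$ and $g$
contracts all these edges, giving florets with label set
$k=(f\setminus\{a\})\cup\{ab\mid b\in g\}$. Its inverse is a \emph{split}.
\end{mydef}

Any proper subset of a stage $k$ with at least two elements can be split off: at
every vertex in stage $k$, hang the edges of that subset below one new edge, using
the same new label throughout.

Merges and splits treat all florets of a stage alike, so label sets remain equal
or disjoint, and no path comes to meet a stage twice. The substitution
$\theta_{ab}=\theta_a\theta_b$ is a bijection $\Delta_f\times\Delta_g\to\Delta_k$,
with inverse $\theta_a=\sum_b\theta_{ab}$ and $\theta_b=\theta_{ab}/\theta_a$.
Hence both operations are resizes between square-free staged trees. The label $a$
has event $\supp g$, and $ab$ has the same event as $b$. So in terms of events
they perform the exchange
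\begin{equation}\label{eq:exchange}
f,\ g\quad\longleftrightarrow\quad k=(f\setminus\{\supp g\})\cup g
\end{equation}
and leave all other stages as they are.

\begin{lem}\label{lem:merge}
If $f$ and $g$ are stages of $\T$ with $\supp g\in f$, then they can be merged
after some floret-swaps.
\end{lem}

\begin{proof}
Let $(v,w)$ be an edge labelled $A=\supp g$. Neither $v$ nor any of its ancestors
is in stage $g$, for then all atoms below $v$ would lie in $A$, contrary to
\eqref{eq:avoid}. All atoms below $w$ do lie in $A$, so every path from $w$ to a
leaf meets $g$. Use Lemma~\ref{lem:swap}(i) to put $w$ in stage $g$. Do this for
all edges labelled $A$; the subtrees below them are disjoint. A path which meets
$g$ uses $A$. So it now meets $g$ at the head of an edge labelled $A$ and, by
square-freeness, nowhere else.
\end{proof}

Statistical equivalence enters only through the next lemma. For nonempty
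$A\subseteq\Omega$ put
\begin{equation}\label{eq:h}
h_\T(A)=\#\{\text{stages $f$ of $\T$}\mid A\in f\}
-\#\{\text{stages $f$ of $\T$}\mid A=\supp f\}.
\end{equation}
These integers encode the minimal Horn matrix of \cite{DMS}.

\begin{lem}\label{lem:mle}
If $\PP_\T=\PP_\St$, then $h_\T=h_\St$.
\end{lem}

\begin{proof}
Take weights $u_\omega>0$ and write $u_A=\sum_{\omega\in A}u_\omega$. The likelihood
\[
\prod_{\omega\in\Omega}p_\theta(\omega)^{u_\omega}
=\prod_f\,\prod_{A\in f}\theta_A^{u_A}
\]
is a product of multinomial likelihoods, one on each simplex $\Delta_f$. Its only
maximum is at $\theta_A=u_A/u_{\supp f}$ for $A\in f$. So its unique maximizer in
$\PP_\T$ is
\[
\hat p(\omega)=\prod_{A\ni\omega}u_A^{\,h_\T(A)},
\]
the product running over all subsets of $\Omega$ which contain $\omega$. This
rational function of $u$ depends only on the model. The linear forms $u_A$ are
pairwise non-proportional, so unique factorization determines their exponents.
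\end{proof}

We can now prove the theorem. The equivalence of (a) and (b) is
\cite[Theorem~1]{GS}.

\begin{thm}\label{thm:main}
For square-free staged trees $\T$ and $\St$ on $\Omega$ the following are
equivalent.
\begin{enumerate}
\item[\textup{(a)}] $\T$ and $\St$ are statistically equivalent.
\item[\textup{(b)}] A finite composition of swaps and resizes takes $\T$ to $\St$.
\item[\textup{(c)}] A finite composition of floret-swaps, merges and splits takes
$\T$ to $\St$.
\end{enumerate}
\end{thm}

\begin{proof}
(c)$\Rightarrow$(b). Floret-swaps are swaps, and merges and splits are resizes.

\smallskip
(b)$\Rightarrow$(a). Resizes and floret-swaps preserve the model, so consider a
swap with $I\neq f$. It gives $v$ the label set $(f\setminus I)\cup g$, which meets
both $f$ and $g$ and equals neither. As the result is staged, it has no floret $f$
or $g$. So before the swap, $f$ occurred only at $v$, and $g$ only at the children
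of $v$ along $I$. The swap is then obtained by splitting $I$ off $f$, applying a
floret-swap at the new vertex, and merging. It therefore preserves the model.

\smallskip
(a)$\Rightarrow$(c). Call a stage \emph{shared} if it belongs to both trees and
\emph{private} if it belongs to only one. We use induction on the total number $d$
of private stages. The case $d=0$ is Lemma~\ref{lem:swap}(ii). Let $d>0$. The
operations in (c) are reversible and preserve the model, so it suffices to lower
$d$ by applying them to either tree.

\smallskip
\emph{Case 1: one of the trees has private stages $f$ and $g$ with $\supp g\in f$.}
Merge them by Lemma~\ref{lem:merge}. By \eqref{eq:exchange}, two private stages are
replaced by a single stage, so $d$ decreases.

\smallskip
\emph{Case 2: neither tree has such a pair.} By Lemma~\ref{lem:mle} we have
$h_\T=h_\St$. Subtract the contributions of the shared stages from both sides. By
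the assumption of this case, what remains of \eqref{eq:h} is positive exactly when
$A$ is a label of a private stage. So these labels are the same in both trees.
Hence $\T$ and $\St$ have the same labels, and each has a private stage.

Choose a deepest vertex $v$ of $\T$ whose stage $f$ is private. We claim that $f$ is
contained in a private stage of $\St$.

Mark one label in every shared stage. For $A\in f$ let $\omega_A$ be the leaf of $\T$
reached from $v$ by following $A$ and then only marked labels. Let $A\neq B$ be in
$f$. In $\St$, the paths to $\omega_A$ and $\omega_B$ part at some vertex, along two
labels $A'$ and $B'$ of one stage $k$. These are disjoint events, so $A'$ contains
$\omega_A$ but not $\omega_B$. In $\T$, the label $A'$ therefore lies on the path to
$\omega_A$ after $v$. Thus $A'$ is $A$ or is marked. Likewise $B'$ is $B$ or is
marked.

If $k$ were shared, it would contain neither $A$ nor $B$, and so would have two
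marked labels, which is impossible. Hence $k$ is private and has no marked label.
This forces $A'=A$ and $B'=B$. So any two labels of $f$ lie in a common private stage
of $\St$. The stages of $\St$ are disjoint, and the claim follows.

The containment is proper, because $f$ is not a stage of $\St$. So we can split $f$
off in $\St$. By \eqref{eq:exchange}, the stage $f$ becomes shared and the number of
private stages of $\St$ does not grow. Again $d$ decreases.
\end{proof}

\begin{rem}\label{rem:star}
If arbitrary compositions are admitted as resizes, as in
Definition~\ref{def:resize}, then (a)$\Rightarrow$(b) alone needs no lemmas.
Contract all of $\T$ to one floret and expand that floret into $\St$. The new labels
are the conditional probabilities of $p_\theta$ along the edges of $\St$, and these
range over $\Theta_\St$ because $\PP_\T=\PP_\St$. This is the argument of \cite{GS}
with its case distinction and its polynomials removed. However, to know that this
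composition is a resize is just to know that the models agree. Part (c) is what
allows an equivalence class to be explored, and it holds however narrowly one
restricts the operators, as long as floret-swaps, merges and splits remain.
\end{rem}

\section{Analyzing Two Pairs of Trees}\label{sect:examples}

The first pair runs through both cases of the induction.

\begin{ex}[Example~\ref{ex:five} continued]
All four stages are private. Their supports are $\Omega$ and $1234$, and neither is
a label, so we are in Case~2. The deepest private stage of $\T$ is $\{13,24\}$, which
lies in the stage $\{0,13,24\}$ of $\St$. After the split, $\St$ has the stages
\[
\{0,1234\},\qquad\{13,24\},\qquad\{12,34\}.
\]
The first and third are private, and Case~1 applies to them. One floret-swap and
one merge give the stages $\{0,12,34\}$ and $\{13,24\}$, and we have reached $\T$.
\end{ex}

The second pair shows why we compare stages and not only the monomials
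$p_\theta(\omega)$.

\begin{ex}\label{ex:counter}
Let $\Omega=\{0,1\}^4$ with coordinates $(x,y,z,w)$, and take labels $a_x$, $b_{yz}$
and $c_{xyw}$. Both trees have the root floret $\{a_0,a_1\}$. In $\T$, the edge $a_x$
is followed by the floret $\{b_{yz}\mid y,z\in\{0,1\}\}$, and then $b_{yz}$ by
$\{c_{xy0},c_{xy1}\}$. In $\St$, the edge $a_x$ is followed by
$\{c_{xyw}\mid y,w\in\{0,1\}\}$, and then $c_{xyw}$ by $\{b_{y0},b_{y1}\}$.

Both trees are staged and square-free, and both give the atom $(x,y,z,w)$ the
monomial $a_xb_{yz}c_{xyw}$. So they are polynomially equivalent in the sense of
\cite[Definition~4]{GS}. Their models consist of the positive distributions of the
forms
\[
p(x)\,p(y,z)\,p(w\mid x,y)\qquad\text{and}\qquad p(x)\,p(y,w\mid x)\,p(z\mid y),
\]
respectively. The first forces $x$ and $y$ to be independent and the second does not.
\end{ex}

Thus polynomial equivalence does not imply statistical equivalence, contrary to
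\cite[Lemma~1]{GS}. The two trees are also linked by four na\"ive swaps, one for
each pair $(x,y)$, through trees which are not staged. So the word ``swap'' in the
theorem must have the meaning of Definition~\ref{def:swap}. If it were extended to
all chains of na\"ive swaps with staged ends, as in the wording of
\cite[Proposition~2]{GS}, then (a)$\Rightarrow$(b) would still follow from
Theorem~\ref{thm:main}, but its converse would be false.

\section{Discussion}\label{sect:discussion}

The proof is constructive, and it joins two equivalent trees with at most $d$ merges
and splits. It uses the equality of the models only through $h_\T=h_\St$, which all
three operations preserve by Lemma~\ref{lem:mle}. So it also recovers, for
square-free trees, the result of \cite{DMS} that this equality is sufficient for
statistical equivalence. Finally, a merge is a resize of conditionally saturated
subtrees in the sense of \cite{HSS}. Part (c) thus confirms that the operators
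checked there reach the whole class of equivalent square-free trees.

Square-freeness is used from \eqref{eq:avoid} onwards. Without it a label may occur
several times on one path and need not be determined by its event, and we make no
claim about that case.

\end{document}
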